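# Activation Functions Under Weight Decay: A Universal Barrier, and How Gating Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline theory assigns to each power activation function a Banach space and a matched regularizer. In practice the activation function is varied while the regularizer remains weight decay. We determine what the activation function then controls, for single-hidden layer networks of unrestricted width in any dimension. We first prove a barrier that holds for every scalar activation function. Under tuning that tolerates a factor of two, weight decay misses the minimax rate on functions of bounded variation of order below $3/2$. We then find the exact error exponents of the ReLU, its powers, the usual smooth activation functions, and their gated versions. These show that the barrier is sharp and that the gated ReLU breaks it. For a univariate step function and $N$ samples, the squared error is, up to factors $N^{o(1)}$, equal to $N^{-4/7}$ for the ReLU, at best $N^{-3/5}$ for any scalar activation function, and $N^{-5/8}$ for the gated ReLU.

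**Index Terms:** neural networks, activation functions, gated linear units, weight decay, minimax rates

## I. Introduction

Almost any nonlinearity makes a wide neural network a universal approximator, so activation functions must be compared through what regularized networks learn. Parhi and Nowak [1] did this for the power activation functions $t_+^{\gamma-1}$. They showed that the penalty $\sum_k(|v_k|^2+|w_k|^{2\gamma-2})$ turns univariate training into a spline problem over functions of bounded variation of order $\gamma$. This penalty is weight decay only when $\gamma=2$, the case of the ReLU.

Practitioners have since replaced the ReLU by the GELU, the SiLU, the squared ReLU and gated units, and have kept weight decay. What does the choice of activation function buy when the regularizer is fixed, and how much can it possibly buy?

We study networks $f=\sum_{k=1}^K g_k+f_{\rm aff}$ on $\mathbb R^d$. The width $K$ is arbitrary and $f_{\rm aff}$ is an unpenalized affine skip connection. The units are either all *scalar* or all *gated*:

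$$
\begin{aligned}
g(x)&=v\,\rho(w\cdot x-b), &&\text{with cost }\tfrac12(v^2+|w|^2),\\
g(x)&=v\,(u\cdot x+u_0)\,\rho(w\cdot x-b), &&\text{with cost }\tfrac12(v^2+|w|^2+|u|^2+u_0^2).
\end{aligned}
$$

The weight decay regularizer $R(f)$ is the sum of the costs. As in [1], the biases $b$ are free. The parameter $u_0$ must be penalized, since otherwise every ReLU network could be written as a gated network of arbitrarily small cost.

Our results rest on a dilation argument. A network that resolves a singularity can produce a narrow bump. Dilating that bump shrinks its input weights, so it gives a wider bump at a lower cost. If weight decay is weak enough to allow the narrow bump, it allows many wide ones, and these fit the noise. For scalar units this exchange rate can be bounded without knowing anything about $\rho$.

### A. Contributions

Theorem 7 is a lower bound for every scalar activation function, with no regularity assumption. It holds for one explicit target in each variation class of order $\beta<3/2$, and it exceeds the minimax error by a power of $N$.

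Theorem 13 gives exact exponents. Each standard unit has an *index* $\nu$. On the classes of order $\beta$ up to the order of the unit, weight decay attains the minimax exponent if and only if $2\beta-1\ge\nu$. The last column below is the exponent $\alpha$ of the squared error $N^{-\alpha+o(1)}$ for the indicator of a halfspace.

| Unit | $\nu$ | Smallest $\beta$ with minimax exponent | Halfspace |
|---|---|---|---|
| ReLU | $3$ | $2$ | $\frac{d+3}{4d+3}$ |
| Squared ReLU | $5/2$ | $7/4$ | $\frac{2d+5}{7d+5}$ |
| tanh, GELU, SiLU, GEGLU, SwiGLU | $2$ | $3/2$ | $\frac{d+2}{3d+2}$ |
| Gated ReLU (ReGLU) | $3/2$ | $5/4$ | $\frac{2d+3}{5d+3}$ |

Theorem 7 says that no scalar activation function improves on the third row. The ReGLU therefore has a polynomial advantage over all of them (Corollary 14).

### B. Related work

The function spaces of ReLU and power networks were identified in [1]–[4]. Their entropy and approximation properties are given in [5], [6]. With the matched penalty, univariate networks are the locally adaptive regression splines of [7]. The case of the scalar ReLU with $\beta=2$ in Theorem 13 is essentially due to [8], and [9] treats Hölder classes. Function spaces for nonhomogeneous activation functions have recently been built from norms other than weight decay [10], [11].

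It is known that weight decay on a product of several factors acts as an $\ell^p$ penalty with $p<1$ [12]. The closest work to ours is [13], which uses this to show that deep parallel ReLU networks approach minimax rates on Besov classes as the depth grows. Smooth activation functions are shown in [14] to give optimal Sobolev rates for networks of constant depth and calibrated width.

Gated units were introduced in [15], [16], and [17] argues that they approximate faster as the width grows. An advantage of that kind is shared by the squared ReLU, since a ReGLU unit is a limit of scaled differences of two squared ReLU units. We know of no earlier lower bound for weight decay that covers all activation functions.

Our proofs use ridgelets [18], Maurey's sampling argument [19], and the standard splitting of an $\ell^p$ sum into large and small terms (see [20]).

## II. Preliminaries

Let $P$ be the uniform distribution on $\Omega=[-1,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(P)$. We observe $y_n=f_0(x_n)+\xi_n$ for $n=1,\dots,N$, where the $x_n\sim P$ and $\xi_n\sim\mathcal N(0,1)$ are independent. Put

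$$\|f\|_N^2=\frac1N\sum_nf(x_n)^2,\qquad \zeta(f)=\frac1N\sum_n\xi_nf(x_n),\qquad L=\log N.$$

We use the following conventions.

- Constants $c,C>0$ do not depend on $N$, and $N$ is large.
- "W.h.p." means on an event whose probability tends to one.
- $X\lessapprox Y$ means that for each $\epsilon>0$ we have $X\le N^\epsilon Y$ for large $N$. A construction behind such a bound may depend on $\epsilon$.
- $h$ is an *intermediate scale* if $N^c\le h^{-d}\le N^{1-c}$ for some fixed $c>0$.

Networks are added by concatenation and multiplied by scalars through their output weights. Thus $R(f\pm g)=R(f)+R(g)$ and $R(tf)\le(1+t^2)R(f)$.

**Definition 1.** A network $\hat f_\lambda$ is *trained at level* $\lambda>0$ if it comes within $1/N$ of the infimum of

$$\frac1{2N}\sum_n(y_n-f(x_n))^2+\lambda R(f)$$

over networks of all widths.

Comparing $\hat f=\hat f_\lambda$ with an arbitrary network $g$, and then with $\hat f+g$, gives

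$$\tfrac12\|\hat f-f_0\|_N^2+\lambda R(\hat f)\le\tfrac12\|g-f_0\|_N^2+\lambda R(g)+\zeta(\hat f-g)+\tfrac1N,\tag{1}$$

$$\zeta(g)\le\|\hat f-f_0\|_N\|g\|_N+\tfrac12\|g\|_N^2+\lambda R(g)+\tfrac1N.\tag{2}$$

We measure the error at the training inputs together with the error at new inputs. With $T$ denoting clipping to $[-1,1]$, let

$$
\begin{aligned}
\mathcal E(f)&=\|f-f_0\|_N^2+\|T(f-f_0)\|^2,\\
\mathcal E'(f)&=\|f-f_0\|_N^2+\inf_{x'\in[-1,1]^{d-1}}\frac12\int_{-1}^1|f-f_0|^2(t,x')\,dt .
\end{aligned}
$$

Both are at most $\|f-f_0\|_N^2+\|f-f_0\|^2$, so our lower bounds apply to this sum. When $d=1$, $\mathcal E'$ equals it.

**Definition 2.** For real $\beta\ge1$ let $\sigma_\beta(t)=t_+^{\beta-1}$, where $\sigma_1=1_{\{t>0\}}$. Let $\Theta=S^{d-1}\times[-2\sqrt d,2\sqrt d]$. The *variation class* $\mathcal B_\beta$ consists of the functions $\int_\Theta\sigma_\beta(w\cdot x-b)\,d\mu(w,b)$, where $\mu$ is a signed measure of total variation at most one.

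For integer $\beta$ this is, up to equivalence of norms, the unit ball of the space of bounded variation of order $\beta$, taken in the Radon domain when $d\ge2$ [4], [5]. It contains $f_\beta(x)=\sigma_\beta(e_1\cdot x)$. Throughout,

$$q=2\beta-1,\qquad \alpha_\beta(t)=\frac{q(d+t)}{q(d+t)+dt}.$$

The function $\alpha_\beta$ is strictly decreasing, and $\alpha_\beta(q)=\frac{d+q}{2d+q}$ will be the minimax exponent.

For $\phi\in L^2(\mathbb R)$ and $\theta=(w,b)\in\Theta$, define the *ridge bump* of width $\ell$ by

$$\phi_{\ell,\theta}(x)=\ell^{-1/2}\phi\big((w\cdot x-b)/\ell\big).$$

The density of $w\cdot x$ under $P$ is bounded uniformly in $w$, so $\|\phi_{\ell,\theta}\|\le C\|\phi\|_{L^2(\mathbb R)}$.

**Proposition 3** (from [19] and [21, Theorems 9.4, 9.5, 11.2]).

1. Let $f=\int g_\theta\,d\mu$ in a Hilbert space, where $\|g_\theta\|\le B$ and $\mu$ has total variation at most $A$. Sampling $M$ times from $|\mu|/\|\mu\|$ gives a random combination of $M$ atoms with coefficients of size at most $A/M$, mean $f$, and variance at most $A^2B^2/M$.
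2. Let $V$ be an $M$-dimensional space of functions and let $0<t\le1$. Outside an event of probability $(C/t)^{CM}e^{-cNt^2}$, every $g\in V$ satisfies $\|Tg\|\le2\|g\|_N+t$.

## III. A Barrier for All Scalar Activation Functions

No constant in this section depends on the activation function. We begin with a nearly orthogonal system of ridge bumps.

**Lemma 4.** Let $0\ne\phi\in L^2(\mathbb R)$. There is a real function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that the following holds for small $h$. There are $J\asymp h^{-d}$ points $\theta_j=(w_j,b_j)\in\Theta$, with $|b_j|\le1/2$, for which the functions $\psi_j=\psi_{h,\theta_j}$ satisfy

$$c|z|^2\le\Big\|\sum_jz_j\psi_j\Big\|^2\le C|z|^2\quad(z\in\mathbb R^J),\qquad \sum_j\psi_j^2\le CJ,\qquad \langle\phi_{h,\theta_j},\psi_j\rangle\ge c.$$

*Proof.* Such functions $\psi$ are dense in $L^2$, so we may choose one with $\int\phi\psi>0$. For $w$ in a small cap around $e_1$, the density of $w\cdot x$ equals $1/(2\,w\cdot e_1)$ on $[-3/4,3/4]$. Take the product of maximal $Ah$-separated subsets of this cap and of $[-1/2,1/2]$, where $A$ is a large constant. The third claim follows by a change of variables. The second holds because each direction contributes at most $C/h$.

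For fixed $\chi\in C_c^\infty(\mathbb R^d)$ and every $k$, we have

$$\Big|\int\chi\psi_i\psi_j\,dx\Big|\le C_k(1+|\theta_i-\theta_j|/h)^{-k}.$$

Indeed, suppose that $|w_i-w_j|\ge c|\theta_i-\theta_j|>0$. Integrate by parts $k$ times along a unit vector $e\perp w_j$ with $e\cdot w_i\asymp|w_i-w_j|$, using the Schwartz antiderivatives of $\psi$. Each step gains a factor $Ch/|w_i-w_j|$. In the remaining case, for $c$ small, the two arguments of $\psi$ differ by at least $c|\theta_i-\theta_j|/h$ on the support of $\chi$, and the decay of $\psi$ gives the bound.

The off-diagonal row sums of the Gram matrix with weight $\chi$ are therefore $O(1/A)$. A weight $\chi\ge1_\Omega$ gives the upper bound in the first claim. A weight $0\le\chi\le1_\Omega$ equal to one on $[-0.9,0.9]^d$ gives the lower bound. ∎

This yields the minimax lower bound, which is known for integer $\beta$ (see [6], [8]).

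**Proposition 5.** For every estimator $\hat f$ there is $f_0\in\mathcal B_\beta$ such that $\mathcal E(\hat f)\ge cN^{-\alpha_\beta(q)}$ with probability at least $c$.

*Proof.* Away from the origin $\hat\sigma_\beta$ is smooth and nonzero, so $\psi=\varphi*\sigma_\beta$ for a Schwartz function $\varphi$. Hence

$$\psi_j(x)=h^{-q/2}\int\varphi(z)\,\sigma_\beta(w_j\cdot x-b_j-hz)\,dz.$$

Restrict the integral to $|z|\le1/h$. This changes $\psi_j$ by $O(h^k)$ for every $k$, which preserves the first claim of Lemma 4.

For $h=CN^{-1/(2d+q)}$, all the functions $N^{-1/2}\sum_j\pm\psi_j$ then lie in $\mathcal B_\beta$. Changing one sign gives Kullback–Leibler divergence $O(1)$. By Assouad's lemma [22, Theorem 2.12], every estimator of the signs has expected Hamming error at least $cJ$ for some sign pattern. This error is at most $J$, so it exceeds $cJ/2$ with probability bounded below.

Apply this to the sign pattern nearest in $L^2(P)$ to $\hat f$ clipped at the uniform bound of $\mathcal B_\beta$. We obtain $\mathcal E(\hat f)\ge cJ/N$. ∎

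The next lemma says that training fits the noise whenever bumps are cheap.

**Lemma 6.** Let $\phi$ and $\theta_j$ be as in Lemma 4, let $h$ be an intermediate scale, and let $a=N^{-1/2}/L$. Suppose that deterministic networks $g_j$ satisfy

$$\max_j\|g_j-a\phi_{h,\theta_j}\|=o(a),\qquad R(g_j)\le r.$$

Then w.h.p., for every $\lambda$ and every network trained at level $\lambda$,

$$\|\hat f_\lambda-f_0\|_N^2\le\frac{h^{-d}}{NL}\quad\Longrightarrow\quad\lambda r\ge\frac{c}{NL^2}.$$

The failure probability is $O(L^{-1/2})$, uniformly in the $g_j$.

*Proof.* Put $Z_j=\sqrt N\zeta(\psi_j)$, $G=\sum_jZ_jg_j$ and $H(x,y)=\sum_jg_j(x)\psi_j(y)$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$\int H(x,x)\,dP\ge cJa,\qquad \iint H^2\,dP\,dP\le CJa^2,\qquad \frac1N\int H(x,x)^2\,dP\le\frac{CJ^2a^2}N\le CJa^2.$$

Now $\sqrt N\zeta(G)=N^{-1}\sum_{n,n'}\xi_n\xi_{n'}H(x_n,x_{n'})$. Treating diagonal and off-diagonal terms separately, its mean is at least $cJa$ and its variance is at most $CJa^2$. Similarly, $\mathbb E\|G\|_N^2\le CJa^2$ and $\mathbb E\sum_jZ_j^2\le CJ$. Thus, with probability $1-O(L^{-1/2})$,

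$$\zeta(G)\ge\frac{cJ}{NL},\qquad\|G\|_N^2\le\frac J{NL^{3/2}},\qquad R(G)\le2JLr.$$

Apply (2) with $g=G$. Under the assumed error bound, every term on the right except $\lambda R(G)$ is $o(J/(NL))$. ∎

We can now state the first main result.

**Theorem 7.** Let $1\le\beta<3/2$, $f_0=f_\beta$ and $\alpha>\alpha_\beta(2)$. Consider scalar units with an arbitrary Borel activation function $\rho$, which may depend on $N$. Then w.h.p., for every $\lambda>0$ and all networks trained at levels $\lambda$ and $\lambda/2$,

$$\max\{\mathcal E'(\hat f_\lambda),\ \mathcal E'(\hat f_{\lambda/2})\}\ge N^{-\alpha}.$$

Since $q<2$, the exponent $\alpha_\beta(2)$ is strictly smaller than the minimax exponent $\alpha_\beta(q)$.

*Proof.* We may assume $\alpha<1$. Define $\delta,\eta,h,t$ by

$$\delta^2=N^{-\alpha},\qquad\eta^q=L\delta^2,\qquad h^{-d}=LN\delta^2,\qquad t=\eta/h.$$

Then $t^2N\delta^2=N^{-2\alpha/q+(1-\alpha)(d+2)/d+o(1)}$. The exponent is negative precisely because $\alpha>\alpha_\beta(2)$. As $N\delta^2\ge1$, we get

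$$\max\{t^2N\delta^2,\ t\}\le N^{-c}.\tag{3}$$

Let $\kappa$ be the infimum of $R(g)$ over univariate networks with $\frac12\int_{-1}^1|g-\sigma_\beta|^2<\delta^2$. Restricting a network to a line parallel to $e_1$ does not increase its cost, because the biases are free. Hence $\mathcal E'(f)<\delta^2$ implies $R(f)\ge\kappa$. If $\kappa=\infty$ we are done. Otherwise fix one such $g$. We derive two kinds of networks from it.

*A cheaper approximant.* Put $\tau=1/64$ and $f^*(x)=\tau^{1-\beta}g(\tau\,e_1\cdot x)$. Split each unit into $512$ copies, dividing its output weight by $512$. The cost of the output weights is multiplied by $\tau^{2-2\beta}/512\le1/8$, and that of the input weights by $512\tau^2=1/8$. So $R(f^*)\le R(g)/8$. By the homogeneity of $\sigma_\beta$ we have $\|f^*-f_0\|\le C\delta$. Markov's inequality then gives $\|f^*-f_0\|_N^2\le L\delta^2$ w.h.p.

*Cheap bumps.* The function $\phi(z)=\sigma_\beta(z+1)-\sigma_\beta(z)$ is a nonzero element of $L^2(\mathbb R)$, since $\beta<3/2$. The network $\tilde g(z)=\eta^{1-\beta}\big(g(\eta z+\eta)-g(\eta z)\big)$ satisfies

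$$\int_{|z|\le1/\eta-1}|\tilde g-\phi|^2\le8\delta^2\eta^{-q}=8/L.$$

Let $g_j(x)=ah^{-1/2}\tilde g((w_j\cdot x-b_j)/h)$ with $a=N^{-1/2}/L$. Since $t\to0$, the argument of $\tilde g$ stays in the above interval for $x\in\Omega$. Thus $\|g_j-a\phi_{h,\theta_j}\|\le Ca/\sqrt L$.

The network $g_j$ consists of two copies of $g$. Their input weights are scaled in norm by $t$. Their output weights are scaled by $ah^{-1/2}\eta^{1-\beta}$, whose square is $a^2t\eta^{-q}\le t/(N\delta^2)$. Therefore

$$R(g_j)\le2\max\Big\{t^2,\frac t{N\delta^2}\Big\}R(g).\tag{4}$$

Let $E_g$ be the event on which both Lemma 6 and the bound on $\|f^*-f_0\|_N$ hold. Its probability tends to one uniformly in $g$. Take a deterministic sequence $g^{(i)}$ with $R(g^{(i)})\to\kappa$. By Fatou's lemma, w.h.p. infinitely many of the events $E_{g^{(i)}}$ occur. We work on this event and let $g$ run through the corresponding subsequence.

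Suppose that both $\hat f=\hat f_\lambda$ and $\hat f_{\lambda/2}$ have $\mathcal E'<\delta^2$. Inequality (2) for $\hat f_{\lambda/2}$, applied to the network $\hat f-f^*$, gives

$$\zeta(\hat f-f^*)\le CL\delta^2+\tfrac\lambda2\big(R(\hat f)+R(f^*)\big).$$

Substituting this in (1) gives $\lambda\big(R(\hat f)-3R(f^*)\big)\le CL\delta^2$. Since $R(\hat f)\ge\kappa$ and $R(f^*)\le R(g)/8$, passing to the limit yields $\lambda\kappa\le CL\delta^2$. On the other hand, Lemma 6 and (4) give

$$\frac c{NL^2}\le\lambda\kappa\max\Big\{t^2,\frac t{N\delta^2}\Big\}.$$

Together these imply $1\le CL^3\max\{t^2N\delta^2,t\}$, contradicting (3). ∎

**Remark 8.** The bound is simultaneous in $\lambda$, so $\lambda$ may be chosen using both the data and the target. It requires only that accuracy survive halving $\lambda$. For the units of the next section this requirement is not needed. The proof is unchanged if each unit may select its own activation function from a prescribed family.

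## IV. Exact Rates and the Role of Gating

**Definition 9.** A scalar or gated unit is *standard* if it is of one of the following types.

1. A *power unit* of order $\gamma\in\{2,3,\dots\}$ has $\rho=\sigma_\gamma$. In the scalar case put $p=2/\gamma$ and $\nu=2+\frac1{\gamma-1}$. In the gated case put $p=2/(\gamma+1)$ and $\nu=2-\frac1\gamma$.
2. A *smooth unit* is one for which $\rho'$ or $\rho''$ is a Schwartz function with nonzero integral. Put $\gamma=\infty$, $p=0$ and $\nu=2$.

The second type includes tanh, the logistic sigmoid, softplus, GELU and SiLU.

A power unit that is not affine equals a coefficient $z$ times a *normalized atom*. By this we mean a unit with $v=|w|=1$ and, if gated, $|(u,u_0)|=1$. By the weighted AM–GM inequality, its least cost over rescalings is a constant multiple of $|z|^p$. Moreover, $p(\gamma-\frac12)=\nu(1-\frac p2)$. For every standard unit, $1\le\nu(1-\frac p2)\le2$. Define

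$$\Pi(a,\ell)=a^p\ell^{-\nu(1-p/2)},\qquad \lambda_h=\frac{N^{-1}}{\Pi(N^{-1/2},h)}=\Big(\frac{h^\nu}N\Big)^{1-p/2}.$$

We first show that a bump of norm $a$ and width $\ell$ can be built at cost about $\Pi(a,\ell)$.

**Lemma 10.** Fix a Schwartz function $\phi$. The following hold uniformly in $\theta\in\Theta$, $N^{-2}\le\ell\le1$ and $0<|a|\le\ell^{1/2}$.

1. For a smooth unit there is a network $g$ with $\|g-a\phi_{\ell,\theta}\|\le|a|N^{-3}$ and $R(g)\lessapprox\ell^{-2}$.
2. For a power unit and $1\le n\le N$, there is a random network $g$ with $\|\mathbb Eg-a\phi_{\ell,\theta}\|\le|a|N^{-3}$. Every realization satisfies $\|g-a\phi_{\ell,\theta}\|=o(|a|n^{-\gamma})$ and $R(g)\lessapprox n^{1-p}\Pi(|a|,\ell)$.

*Proof.* It suffices to approximate $\phi(t)$ for $|t|\le CN^2$ and then rescale. Call an error *negligible* if it is $O(N^{-k})$ on this range for every $k$. Put $B=N^\epsilon$. In gated units we take $u=0$, and also $u_0=1$ in the smooth case.

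1) Let $m\in\{1,2\}$ be such that $\varrho=\rho^{(m)}$ is Schwartz with nonzero integral. Take an even cutoff $\chi$, equal to one near $0$ and supported where $\hat\varrho\ne0$. Define $\hat\varphi(\omega)=\hat\phi(\omega)\chi(\omega/B)/\hat\varrho(\omega/B)$. The Schwartz seminorms of $\varphi$ are bounded uniformly in $B$. Up to a negligible error,

$$\phi(t)=B\int\varphi(b)\,\varrho(B(t-b))\,db=B^{1-m}\int\varphi^{(m)}(b)\,\rho(B(t-b))\,db.$$

The $k$th derivative of the last integrand has $L^1$ norm at most $C_kB^k(1+|t|)$. By Poisson summation, its Riemann sum with mesh $B^{-2}$ has negligible error. Truncation to $|b|\le B$ is also negligible. After rescaling there are $O(B^3)$ units, with input weights of norm $B/\ell$ and bounded output weights.

2) Write $\phi(t)=\int F_t(b)\,db$, where $F_t(b)=\phi^{(\gamma)}(b)(t-b)_+^{\gamma-1}/(\gamma-1)!$. Repeated integration by parts on $(-\infty,t]$ gives, for $|\omega|\ge1$ and $k\ge\gamma$,

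$$|\hat F_t(\omega)|\le C_k|\omega|^{-\gamma}(1+|t|)^{-1}+C_k|\omega|^{-k}(1+|t|)^{\gamma-1}.$$

Take the Riemann sum on a uniformly shifted grid of mesh $1/(nB)$, truncated to $|b|\le B$. Its bias is negligible. By Poisson summation, its error is at most $C(nB)^{-\gamma}(1+|t|)^{-1}$ plus a negligible term. After rescaling there are $O(nB^2)$ normalized atoms, with coefficients at most $C|a|\ell^{1/2-\gamma}/n$. This gives the stated cost. ∎

From now on put

$$s=\max\Big\{\frac\nu q,\ \frac{d+\nu}{d+q}\Big\}\le\nu.$$

The first entry is the larger one exactly when $q<\nu$.

**Lemma 11.** Let $1\le\beta\le\gamma$, $f_0\in\mathcal B_\beta$ and $N^{-1/2}\le\delta\le1$. There is a network $g$ with $\|g-f_0\|\le\delta$ and $R(g)\lessapprox\delta^{p-(2-p)s}$, uniformly in $f_0$.

*Proof.* The cost bound is a power of $\delta$, so it suffices to reach error $CL\delta$ and then replace $\delta$ by $\delta/(CL)$.

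Let $\hat\Phi\in C_c^\infty$ be real, even and equal to one near $0$. The function $\phi=\sigma_\beta*(\Phi-\frac12\Phi(\cdot/2))$ is Schwartz. Telescoping and homogeneity give, in $L^2(P)$,

$$f_0=\sum_{\ell=1,\frac12,\frac14,\dots}\ell^{q/2}\int\phi_{\ell,\theta}\,d\mu(\theta).$$

In the term $\ell=1$, the profile $\phi$ is replaced by $\sigma_\beta*\Phi$ times a cutoff equal to one on $[-3\sqrt d,3\sqrt d]$.

Put $\eta=\delta^{2/q}$ and $\ell_0=\delta^{2/(d+q)}$. Discarding the levels $\ell<\eta$ causes error $C\delta$. We replace each remaining level, with error $C\delta$, by $O(M_\ell)$ bumps with coefficients at most $\ell^{q/2}/M_\ell$.

- For $\eta\le\ell\le\ell_0$, use Proposition 3(1) with $M_\ell=\lceil\ell^q/\delta^2\rceil$.
- For $\ell>\ell_0$, put $M_\ell=(N^\epsilon/\ell)^d$. Cover the $d$-dimensional set $\Theta$ by $O(M_\ell)$ coordinate boxes of side $\ell N^{-\epsilon}$. Lagrange interpolation in $\theta$, of a large fixed degree $k$, has error $O(N^{-k\epsilon})$. It replaces $\mu$ by a measure of bounded mass on $O(M_\ell)$ points. Split the large masses into pieces of size at most $1/M_\ell$.

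Now replace the bumps by the networks of Lemma 10. For power units draw these independently, with

$$n=n_\ell=\max\{1,(\ell/\ell_0)^{(d+q)/(2\gamma)}\}.$$

The bias at each level is $O(N^{-3})$, and the variance is at most $C\ell^qM_\ell^{-1}n_\ell^{-2\gamma}\le C\delta^2$. Some realization therefore has error $C\delta$. For smooth units the error is $O(N^{-3})$, and we put $n_\ell=1$.

In both cases the cost of level $\ell$ is

$$\lessapprox(M_\ell n_\ell)^{1-p}\,\ell^{\,pq/2-\nu(1-p/2)}.$$

For $\ell>\ell_0$ this is a power function of $\ell$. Its exponent is $-d-2$ for smooth units. For power units it is

$$(1-p)\Big(\frac{d+q}{2\gamma}-d\Big)+p(\beta-\gamma)\le0,$$

since $d+q\le d+2\gamma-1\le2\gamma d$. These levels are thus bounded by the value at $\ell_0$.

For $\eta\le\ell\le\ell_0$ the cost is $\lessapprox\delta^{2p-2}\ell^{(q-\nu)(1-p/2)}$. The larger of the two endpoint values is $\delta^{p-(2-p)s}$. There are $O(L)$ levels. ∎

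Next we show that levels $\lambda$ slightly above $\lambda_h$ suppress the noise at scales finer than $h$.

**Lemma 12.** Fix a standard unit, an intermediate scale $h$, and $\epsilon>0$. W.h.p., every network with $R(f)\le N^5$ satisfies

$$|\zeta(f)|\le\tfrac18\|f\|_N^2+D(f),\qquad\|Tf\|^2\le8\|f\|_N^2+D(f),\tag{5}$$

where $D(f)=N^\epsilon\big(h^{-d}/N+\lambda_hR(f)\big)$.

Consequently, if $f_0\in\mathcal B_\beta$, then w.h.p., for all $\lambda\ge2N^\epsilon\lambda_h$ and all networks $g$ with $R(g)\le N^4$,

$$\|\hat f_\lambda-f_0\|_N^2+2\lambda R(\hat f_\lambda)\le3\|g-f_0\|_N^2+6\lambda R(g)+8N^{\epsilon-1}h^{-d}.\tag{6}$$

*Proof.* Put $S=\lceil h^{-d}+N\lambda_hR(f)\rceil$. We construct a deterministic space $V$ of dimension $O(N^{\epsilon/4}h^{-d})$ and a deterministic dictionary of at most $N^C$ functions. Let $\mathcal U_S$ be the union of the spaces spanned by $V$ and at most $CS$ dictionary elements. We claim that there is a random $\tilde f\in\mathcal U_S$ with

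$$\|f-\mathbb E\tilde f\|_\infty\le\frac1N,\qquad \mathbb E\|\tilde f-f\|^2+\mathbb E\|\tilde f-f\|_N^2\le\frac{CS}N.\tag{7}$$

Here $\mathbb E$ refers only to auxiliary randomness.

*Power units.* Let $V$ consist of the piecewise polynomials of degree at most $\gamma$ on a grid of cubes of side $\asymp h$. By Chernoff's bound, w.h.p. every cube has empirical mass $O(h^d)$.

Normalized atoms with $|b|>\sqrt d$ lie in $V$. The others form a compact Lipschitz family. Their coefficients satisfy $\sum|z_k|\le CN^{5/p}$, so rounding the atoms to a net of size $N^C$ changes $f$ by at most $1/N$.

Put $\tau=N^{-1/2}h^{1/2-\gamma}$, so that $\tau^{-p}=N\lambda_h$. At most $CS$ coefficients exceed $\tau$ in size, and we keep those terms. The other coefficients have absolute sum at most $C\tau S$. Each of their atoms is an element of $V$ plus its restriction to the $O(h^{1-d})$ cubes that meet its hyperplane. That restriction has squared norm $O(h^{2\gamma-1})$ in both norms. Sampling $S$ of these restrictions as in Proposition 3(1) gives variance at most $C\tau^2Sh^{2\gamma-1}=CS/N$.

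*Smooth units.* The sum of the units with $|w|\le1/h$ has derivatives of order $k\ge2$ bounded by $C_kh^{-k}R(f)$. It is therefore within $N^{-2}$ of a piecewise polynomial of a large fixed degree on cubes of side $\asymp hN^{-\epsilon/(4d)}$. Let $V$ be this space of piecewise polynomials.

There are at most $2h^2R(f)\le2S$ other units, and their weights are $O(N^{5/2})$. Those with $|b|>N^3$ differ from polynomials of degree at most two by $O(N^{-k})$ for every $k$. The rest can be rounded to a net of size $N^C$. This gives (7) with a deterministic $\tilde f$.

Now put $t^2=N^{\epsilon/2}S/N$. The set $\mathcal U_S$ is a union of at most $N^{CS}$ spaces of dimension $O(N^{\epsilon/4}S)$. Apply the chi-squared tail bound and Proposition 3(2), and take a union bound over these spaces and over $S$. W.h.p.,

$$|\zeta(g)|\le t\|g\|_N,\qquad\|Tg\|\le2\|g\|_N+t\qquad\text{for all }S\text{ and all }g\in\mathcal U_S.$$

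Averaging over $g=\tilde f$ and using (7) gives $|\zeta(f)|\le t\|f\|_N+Ct^2$ and $\|Tf\|\le2\|f\|_N+Ct$. These imply (5).

Finally, $\lambda_h\ge h^2/N\ge N^{-3}$. Comparison with the zero network gives $R(\hat f_\lambda)\le N^4$ w.h.p. Substituting (5) for $f=\hat f_\lambda-g$ into (1) gives (6). ∎

We can now state the second main result.

**Theorem 13.** Fix a standard unit and a real number $1\le\beta\le\gamma$. Put $\alpha^*=\alpha_\beta(\max\{\nu,q\})$.

1. Let $\alpha<\alpha^*$. There is a deterministic $\lambda_N$ such that, for each $f_0\in\mathcal B_\beta$, w.h.p. every network trained at a level in $[\lambda_N/2,\lambda_N]$ has $\mathcal E\le N^{-\alpha}$. The probability tends to one uniformly in $f_0$. For power units we also have $\mathcal E'\le N^{-\alpha}$.
2. Let $q<\nu$, $\alpha>\alpha^*$ and $f_0=f_\beta$. Then w.h.p. every network trained at any level $\lambda>0$ has $\mathcal E>N^{-\alpha}$.

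When $q\ge\nu$, Proposition 5 shows that no estimator improves on $\alpha^*$. Thus $\alpha^*$ is the exact exponent in all cases, and it is the minimax exponent if and only if $2\beta-1\ge\nu$.

*Proof.* For $0<r<1$, put $\delta^2=N^{-r}$ and $h^{-d}=N\delta^2$. Then

$$\frac{\lambda_h\,\delta^{p-(2-p)s}}{\delta^2}=\big(h^{d+\nu}\delta^{-2s}\big)^{1-p/2}=N^{(1-p/2)\,(rs-(1-r)(d+\nu)/d)}.\tag{8}$$

The last exponent is strictly increasing in $r$. It vanishes at $r=\frac{d+\nu}{d+\nu+ds}=\alpha^*$.

1) Take $r=\alpha^*$, a small $\epsilon>0$, and $\lambda_N=4N^\epsilon\lambda_h$. By Lemma 11 and (8), there is a deterministic network $g$ with $\|g-f_0\|\le\delta$ and $\lambda_hR(g)\le N^\epsilon\delta^2$. W.h.p. $\|g-f_0\|_N^2\le L\delta^2$.

Put $e=\hat f-g$ and $\Lambda=N^{3\epsilon}$. Applying (6), and then (5) to $e$, gives

$$\|\hat f-f_0\|_N^2+\lambda_hR(e)+\|Te\|^2+\|g-f_0\|^2\le\Lambda\delta^2.$$

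This proves the bound on $\mathcal E$.

Now consider a power unit. By Fubini's theorem there is a line parallel to $e_1$ on which $\frac12\int(|Te|^2+|g-f_0|^2)\le\Lambda\delta^2$. By (8) and $s\le\nu$,

$$R(e)\le\Lambda\delta^{p-(2-p)\nu}=\Lambda\delta^{-2p(\gamma-1)}.$$

The coefficients of $e$ therefore have absolute sum at most $C\Lambda^{1/p}\delta^{-2(\gamma-1)}$.

Let $I$ be any segment of this line in $\Omega$ of length $4\Lambda\delta^2$. On $I$, each normalized atom is either a polynomial or bounded by $C|I|^{\gamma-1}$. So $e$ is within $C\Lambda^C$ of a polynomial of degree at most $\gamma$ on $I$. Also, $|e|\le1$ on at least half of $I$. A polynomial of fixed degree is bounded on $I$ by a constant times its supremum on any subset of half the measure (the Remez inequality). Hence $|e|\le C\Lambda^C$ on the whole line in $\Omega$. It follows that $|e|\le C\Lambda^C|Te|$ there, and so $\mathcal E'(\hat f)\le N^{C\epsilon}\delta^2$.

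2) We may assume $\alpha<1$, and we take $r=\alpha$. Here $s=\nu/q>1$. Suppose that $\hat f=\hat f_\lambda$ has $\mathcal E(\hat f)\le\delta^2$.

*The level $\lambda$ is large.* Apply Lemma 6 at the scale $hL^{-1/d}$, with a nonzero Schwartz profile and with fixed realizations of the networks of Lemma 10 (taking $n=1$). W.h.p. this gives

$$\lambda\gtrapprox\lambda_h.\tag{9}$$

*The cost of $\hat f$ is large.* Put $\eta^q=L\delta^2$, and let $\Delta^k$ be the $k$th forward difference with step $\eta e_1$. On the slab $(\frac12-k)\eta<e_1\cdot x<(1-k)\eta$, which has measure $\eta/4$, we have $\Delta^kf_\beta\ge(\eta/2)^{\beta-1}$. The set where $|\hat f-f_\beta|>2^{-k-1}(\eta/2)^{\beta-1}$ has measure at most $C_k\delta^2\eta^{2-2\beta}=C_k\eta/L$. So $|\Delta^k\hat f|\ge c\eta^{\beta-1}$ at some point of the slab.

For a power unit take $k=\gamma+1$. Every normalized atom has $k$th difference $O(\eta^{\gamma-1})$, so

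$$R(\hat f)\ge c\Big(\sum_i|z_i|\Big)^p\ge c\,\eta^{p(\beta-\gamma)}.$$

For a smooth unit, $|\Delta^k\hat f|\le C_k\eta^k(1+R(\hat f))^{k/2+1}$ for every $k\ge2$. Taking $k$ large gives $R(\hat f)\gtrapprox\eta^{-2}$. In both cases,

$$R(\hat f)\gtrapprox\delta^{p-(2-p)s}.\tag{10}$$

*The two bounds are incompatible.* Fix a small $\epsilon>0$, and let $g$ be given by Lemma 11 at accuracy $N^\epsilon\delta$. W.h.p. $\|g-f_0\|_N^2\le LN^{2\epsilon}\delta^2$. Since $p-(2-p)s<0$, inequality (10) gives $R(g)\le R(\hat f)/6$.

Put $h'=hN^{-\epsilon}$. Then $\lambda_{h'}\le N^{-\epsilon}\lambda_h$, so (9) gives $\lambda\ge2N^{\epsilon/2}\lambda_{h'}$. Inequality (6), with $h'$ and $\epsilon/2$, now yields

$$\lambda R(\hat f)\le N^{(d+3)\epsilon}\delta^2.$$

By (8)–(10), however, $\lambda R(\hat f)/\delta^2$ is at least a positive power of $N$ that does not depend on $\epsilon$. This is a contradiction for small $\epsilon$. ∎

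**Corollary 14.** Let $d\ge1$, $1\le\beta<3/2$ and $f_0=f_\beta$. There are exponents $\alpha_1<\alpha_2$ with the following properties.

- For a suitable deterministic $\lambda$, ReGLU networks trained at levels $\lambda$ and $\lambda/2$ both have $\mathcal E'\le N^{-\alpha_2}$ w.h.p.
- For every scalar activation function, w.h.p. there is no $\lambda$ at which networks trained at levels $\lambda$ and $\lambda/2$ both have $\mathcal E'<N^{-\alpha_1}$.

Moreover, the exponent $\alpha_\beta(2)$ in Theorem 7 cannot be lowered.

*Proof.* The ReGLU has $\nu=3/2$, and $\max\{3/2,q\}<2$. Choose $\alpha_\beta(2)<\alpha_1<\alpha_2<\alpha_\beta(\max\{3/2,q\})$ and apply Theorems 7 and 13. For the last claim, apply Theorem 13(1) to scalar power units, whose index tends to $2$ as $\gamma\to\infty$. ∎

**Example 15.** For $d=\beta=1$, the target is a step function and $\mathcal E'$ is the sum of the mean squared errors at the training and test inputs. The ReLU attains the exponent $4/7$, no scalar activation function exceeds $3/5$, and the ReGLU attains $5/8$. For a halfspace, these exponents tend to $1/4$, $1/3$ and $2/5$ as $d\to\infty$.

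**Example 16.** Every standard unit attains the minimax exponent on $\mathcal B_2$, the native class of the ReLU. The ReLU is the only one that loses it for every $\beta<2$. Thus the unit whose matched regularizer is weight decay is the least adaptive to rough targets.

**Remark 17.** For power units, $\nu=(2\gamma-1)/(2/p-1)$. The numerator reflects the sharpness of the kink, and $2/p$ is the degree of homogeneity in the weights. A scalar power unit ties the two together, while a gate raises the degree and leaves the kink unchanged. Our constructions use only this extra factor, as they take $u=0$.

The proof of Theorem 13(1) also applies to a ReLU multiplied by two penalized affine factors, with polynomial degrees raised by one. That unit has $p=1/2$ and $\nu=1$, so it attains the minimax exponent for all $1\le\beta\le2$. Gating a smooth activation function does not change the exponent.

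## V. Conclusion & Future Work

Under weight decay, the activation function sets the cost of a narrow feature relative to a wide one. For the standard units, this ratio determines the error exponent on every variation class up to the order of the unit. Dilation limits the ratio for all scalar activation functions, which produces a sharp barrier at order $3/2$. Gated power units pass that barrier.

These results concern near-global minimizers with one hidden layer and unrestricted width. The lower bounds are for the combined error at training and test inputs. We do not know whether Theorem 7 holds without the factor-of-two tolerance in $\lambda$. The exponents for $\beta>\gamma$, for fully connected deep networks, and for the solutions reached by gradient descent are not addressed here.
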